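# What Does Minibatched Hessian-action BFGS Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-BFGS method of Ren, Bahamou and Goldfarb replaces the inverse of a damped Kronecker factor by a BFGS matrix. Each update takes both its probe vector and its matrix-vector product from one minibatch. It is natural to expect that large minibatches make this estimate accurate. We prove that they do not. For centered layer inputs and large batches, the weight block of the estimate concentrates, in the long run, at $\lambda/(|\mathcal T|+\lambda)$ times its target. Here $\lambda$ is the damping and $|\mathcal T|$ is the number of spatial locations. For general inputs, we bound the long-run spectrum by an explicit matrix pencil. We also give a condition under which, for every sufficiently large batch size, the estimate almost surely collapses to rank one. K-BFGS can then fail on a strictly convex problem with two parameters, although the assumptions of its convergence theory hold. Finally, we show that computing the probe from a small part of the minibatch makes the bias arbitrarily small at no extra cost.

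## 1. Introduction

Kronecker-factored preconditioners make curvature information affordable in deep learning. KFAC (Martens & Grosse, 2015) inverts two factors per layer. Goldfarb et al. (2020) replaced these inversions by BFGS updates. For the factor $A$ built from the layer's inputs, they used "Hessian-action" pairs $s=Ha$, $y=(A+\lambda I)s$, where the probe $a$ is the mean input. Ren et al. (2021) extended the method to convolutional layers and computed $As$ from the current minibatch alone, so that $A$ need not be formed. The convergence theorems in both papers concern variants that invert $A+\lambda I$ exactly.

BFGS is well understood as a matrix inversion algorithm when its products are exact. Random directions give linear convergence (Gower & Richtárik, 2017; Kovalev et al., 2020), as do greedy ones (Rodomanov & Nesterov, 2021). For inexact pairs, Byrd & Nocedal (1989) and Xie et al. (2020) show that a fixed fraction of the search directions remain good, without identifying the matrix. Recent methods alter the update to resist noise (Carlon et al., 2025; Ko et al., 2026). Minibatch curvature is also known to be biased by inversion (Dereziński et al., 2021) and by the choice of directions (Tatzel et al., 2024). In fixed dimension, those biases vanish as the batch grows.

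We ask what the unmodified minibatched recursion estimates. To our knowledge, this has not been studied.

### 1.1 Our Contributions

We bound the long-run spectrum of the BFGS matrix in terms of three noise covariances (Theorem 3.4). The bounds hold almost surely from every positive definite starting matrix, with no boundedness assumption on the iterates. For centered inputs the upper and lower bounds coincide and give the exact bias (Corollary 3.5). They also suggest a repair (Corollary 3.7).

We then prove that the inverse approximation can collapse to rank one despite positive damping (Theorem 4.2). Consequently, exact inversion cannot be replaced by the implemented update in the convergence theorem of Ren et al. (Corollary 5.1).

## 2. Noise Structure of the Minibatched Update

### 2.1 The Recursion

A data point presents a layer with patches $\mathbf a_t\in\mathbb R^d$, $t\in\mathcal T$, where $d\ge2$. The last coordinate of each patch is $1$ and accounts for the bias parameter. Put
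$$b=\frac1{|\mathcal T|}\sum_{t}\mathbf a_t,\qquad \mathcal A=\sum_t\mathbf a_t\mathbf a_t^\top .$$
A fully-connected layer has $|\mathcal T|=1$. Our general theorems use only the following assumption.

**AS.1.** The pair $(b,\mathcal A)$ is bounded, $b$ has last coordinate $1$, and $\mathcal A\succeq0$. Minibatches are independent, and each consists of $m$ independent copies of the pair.

For bounded data sampled with replacement, AS.1 holds exactly in the first layer throughout training. It holds in a later layer when the preceding layers are frozen and act on each data point separately.

Fix $\lambda>0$, called $\lambda_A$ by Ren et al. Let $a_k$ and $M_k$ be the averages of $b$ and $\mathcal A+\lambda I$ over minibatch $k$. Starting from any $H_0\succ0$, the method applies BFGS with $s_k=H_ka_k$ and $y_k=M_ks_k$. For $B_k=H_k^{-1}$, this reads
$$B_{k+1}=B_k-p_kp_k^\top+z_kz_k^\top,\qquad p_k=\frac{a_k}{\sqrt{a_k^\top H_ka_k}},\qquad z_k=\frac{M_ku_k}{\sqrt{r_k}},\tag{1}$$
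where $u_k=s_k/|s_k|$ and $r_k=u_k^\top M_ku_k$. Write $\bar a=\mathbb Ea_k$ and $M=\mathbb EM_k$. The target of $H_k$ is $M^{-1}$.

### 2.2 The Noise Pencil

Recursion (1) is unchanged by the substitutions
$$B_k\to M^{-1/2}B_kM^{-1/2},\qquad M_k\to M^{-1/2}M_kM^{-1/2},\qquad a_k\to \frac{M^{-1/2}a_k}{|M^{-1/2}\bar a|}.$$
In these *normalized coordinates*, $\mathbb EM_k=I$ and $e:=\mathbb Ea_k$ is a unit vector. We use them unless stated otherwise. The symbols $b,\bar a,M$ always refer to the original coordinates.

Let $\Pi$ be the projection onto $e^\perp$, and write $v_e=e^\top v$. Splitting $\mathbb R^d=\mathbb Re\oplus e^\perp$, put
$$B_k=\begin{pmatrix}\beta_k&g_k^\top\\ g_k&D_k\end{pmatrix},\qquad \delta_k=\Pi a_k,\qquad \eta_k=\Pi M_ke .$$
An accurate estimate has $D_k\approx I$. The mean-zero vectors $\delta_k$ and $\eta_k$ are the noise in the probe and in the product. With $\operatorname{sym}Y=(Y+Y^\top)/2$, the matrices
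$$S_0=m\,\mathbb E[\delta_k\delta_k^\top],\qquad S_1=m\operatorname{sym}\mathbb E[\eta_k\delta_k^\top],\qquad S_2=m\,\mathbb E[\eta_k\eta_k^\top]$$
do not depend on $m$. We define the *noise pencil*
$$\Phi(t)=S_0+S_1+t\,(S_2-S_0).$$

### 2.3 Long-run Averages

Write $\langle \xi\rangle=\limsup_{K\to\infty}K^{-1}\sum_{k<K}\xi_k$. Bounds on such averages hold almost surely. Constants $c,C>0$, and those in $O(\cdot)$, may depend on $\lambda$ and the data distribution, but not on $m$, $k$ or $H_0$. The symbol $o(1)$ denotes a deterministic quantity, independent of $H_0$, that tends to zero as $m\to\infty$.

A property holds **on most steps** if $\langle\mathbf 1\{\text{it fails}\}\rangle\le o(1)$. Thus time tends to infinity first, and the batch size second.

## 3. The Long-run Spectrum

Let $\varphi(t)=t-1-\log t$, and let $\vartheta_k$ be the angle between $u_k$ and $p_k$. Define
$$\nu_k=|a_k-e|+\|M_k-I\|,\qquad \rho_k=\big(\varphi(|p_k|^2)-\log\cos^2\vartheta_k\big)^{1/2},$$
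$$\kappa_k=\min\{1,\nu_k+\rho_k\},\qquad R_k=\min\{1,\nu_k(\nu_k+\rho_k)^2\}.$$
We assume AS.1 throughout. The following lemmas and theorem are proved in Appendix A.

**Lemma 3.1.** $\langle\kappa^2\rangle\le C/m$ and $\langle R\rangle\le Cm^{-5/4}$.

The main step is a balance law for the eigenvalues.

**Lemma 3.2.** Let $(t_{k,i},v_{k,i})$ be orthonormal eigenpairs of $D_k$. For every compactly supported Lipschitz function $\gamma$ on $[0,\infty)$, almost surely
$$\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}\sum_i\gamma\big((t_{k,i}-\tfrac12)^2\big)\,v_{k,i}^\top\Phi(t_{k,i})v_{k,i}\Big|\le C_\gamma m^{-1/4}.$$

**Lemma 3.3.** If $S_2\prec S_0$, then $\langle\mathbf 1\{\|D\|\ge L\}\rangle\le C(L^{-1}+m^{-1/4})$ for every $L\ge1$.

**Theorem 3.4.** Suppose that $\Phi(0)\succ0$.

(i) If $t_->1$ and $\Phi(t_-)\succeq0$, then for every $t<t_-$ we have $D_k\succ tI$ on most steps.

(ii) If $t_+\ge1$ and $\Phi(t_+)\preceq0$, then for every $t>t_+$ and $\varepsilon>0$ we have $D_k\prec tI$ and $|\beta_k-1|+|g_k|\le\varepsilon$ on most steps.

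### 3.1 Case 1: Centered Inputs

Let $e_d$ be the last coordinate vector. The inputs are *centered* if $\bar a=e_d$. Since $\mathcal Ae_d=|\mathcal T|b$, we then have $M=\operatorname{diag}(M',|\mathcal T|+\lambda)$, where $M'$ is the block belonging to the weights.

**Corollary 3.5.** Consider a convolutional or fully-connected layer with centered inputs. Suppose that the first $d-1$ coordinates of $b$ have nonsingular covariance. Then, in the original coordinates and for every $\varepsilon>0$, $\|H_k-H_*\|\le\varepsilon$ on most steps, where
$$H_*=\operatorname{diag}\Big(\frac{\lambda}{|\mathcal T|+\lambda}\,(M')^{-1},\ \frac1{|\mathcal T|+\lambda}\Big).$$

*Proof.* The identity $\mathcal Ae_d=|\mathcal T|b$ gives $\eta_k=\theta\delta_k$ with $\theta=|\mathcal T|/(|\mathcal T|+\lambda)$. Hence
$$\Phi(t)=(1+\theta)\big(1-(1-\theta)t\big)S_0,\qquad S_0\succ0.\tag{2}$$
Apply Theorem 3.4 with $t_-=t_+=1/(1-\theta)$. ∎

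Informally, the update tries to enforce $Ha_k=M_k^{-1}a_k$. The bias coordinate couples the errors in $a_k$ and $M_k$, so that $M_k^{-1}a_k\approx e+(1-\theta)\delta_k$. The recursion learns the slope $1-\theta$ of this relation. A larger batch shrinks $\delta_k$ but leaves the slope unchanged.

Ren et al. set $\lambda=\sqrt{|\mathcal T|\lambda_0}$ for an overall damping $\lambda_0$. The weight block is then too small by the factor $1+\sqrt{|\mathcal T|/\lambda_0}$. This is about $11$ for $32\times32$ inputs and $\lambda_0=10$.

### 3.2 Case 2: Uncentered Inputs

Define the random scalar $\chi=b^\top M^{-1}\bar a$.

**Corollary 3.6.** Consider a fully-connected layer with $b=(\xi,1)$ and $\operatorname{Cov}\xi\succ0$. If $\chi\ge\chi_0>0$ almost surely, then Theorem 3.4(i) applies with $t_-=1/(1-\chi_0)$. For every such layer and all sufficiently small $\lambda$, it applies with $t_-\ge c/\lambda$, where $c$ is independent of $\lambda$.

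*Proof.* Since $M\succ\bar a\bar a^\top$, we have $\chi_0\le\mathbb E\chi<1$. For a single sample,
$$\eta=\chi\delta-\mathbb E[\chi\delta].\tag{3}$$
Hence $S_1\succeq\chi_0S_0\succ0$. The inequality $(v^\top S_1v)^2\le(v^\top S_0v)(v^\top S_2v)$ then gives $S_2\succeq\chi_0^2S_0$. Therefore $\Phi(t)\succeq(1+\chi_0)(1-(1-\chi_0)t)S_0$ for $t\ge0$, which proves the first claim.

For the second, $Me_d=\bar a+\lambda e_d$ gives $\chi=1-\lambda b^\top M^{-1}e_d$. Also $M^{-1}\preceq(\mathbb Ebb^\top)^{-1}$, so we may take $\chi_0=1-C\lambda$. ∎

Thus the relative error grows without bound as the damping is reduced.

### 3.3 A Repair

Keep $M_k$ as it is, but compute the probe $a_k$ from only $m/q$ of the samples, where $q$ is a fixed integer dividing $m$. This needs no extra storage or arithmetic.

**Corollary 3.7.** Suppose that $\Phi(0)\succ0$ and $\Phi(1)\succ0$, as holds in Corollaries 3.5 and 3.6. There is a constant $C$ such that, for each fixed $q\ge C$, the modified recursion satisfies $\|B_k-I\|\le C/q$ on most steps.

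*Proof.* Regard a group of $q$ samples as one sample, with $b$ taken from its first member and $\mathcal A$ averaged over the group. Then AS.1 holds, and $q$ times the new pencil is
$$q(1-t)S_0+S_1+tS_2.$$
Note that $\Phi(0)\succ0$ forces $S_0\succ0$. The new pencil is positive definite at $t=0$ and $t=1$, and hence slightly beyond $1$. Choose $C_0>0$ with $S_1+2S_2\preceq C_0S_0$. For $q\ge C_0$, the pencil is negative semidefinite at $t=1+C_0/q$. Apply Theorem 3.4. ∎

## 4. Collapse Results

We now consider data for which the product is noisier than the probe.

**AS.2.** $\Phi(0)\succ0$, $S_2\succ S_0$, and $\chi\ge\chi_0>0$ almost surely.

The next two results are proved in Appendix B.

**Lemma 4.1.** Under AS.1 and AS.2, almost surely
$$\limsup_{k\to\infty}\Big\|\frac mkB_k-\operatorname{diag}(0,S_2-S_0)\Big\|\le o(1).$$

So for large fixed $m$, at least $d-1$ eigenvalues of $H_k$ decay like $1/k$. This alone would not stop an optimizer, because the remaining eigenvector could keep turning. The theorem shows that it settles.

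**Theorem 4.2.** Under AS.1 and AS.2, for every sufficiently large $m$ there is a deterministic vector $s_*\ne0$ with the following property. For every $H_0\succ0$, almost surely
$$H_k=\frac{s_*s_*^\top}{\sigma_k}+O\Big(\sqrt{\frac{\log k}{k}}\Big),$$
where the scalars $\sigma_k$ are bounded away from $0$ and $\infty$. The constants here may depend on $m$, $H_0$ and the sample path.

The same statement holds in the original coordinates, with $M^{-1/2}s_*$ in place of $s_*$.

## 5. Examples

Both examples are fully-connected layers with $b=(\xi,1)$. For a single sample, $\delta$ is an invertible linear image of $\xi-\mathbb E\xi$.

### 5.1 Collapse in Every Dimension and for Every Damping

Fix $\lambda>0$. Let the coordinates of $\xi$ be i.i.d., bounded and nonnegative, with mean $\mu>0$ and variance $\sigma^2>0$. Solving for $M^{-1}\bar a$ gives
$$\chi=c_0+c_1\sum_i\xi_i,\qquad c_0=\frac{1-\bar\chi}{\lambda},\qquad c_1=\frac{\mu(1-\bar\chi)}{\sigma^2+\lambda},\qquad \bar\chi=\mathbb E\chi<1.$$
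These coefficients depend only on $d,\lambda,\mu,\sigma$. In particular $\chi\ge c_0>0$, and so $\Phi(0)\succ0$.

Put $\zeta_i=\xi_i-\mu$. The variables $\bar\chi\zeta_i+c_1\zeta_i^2$ are independent, and they are uncorrelated with every product $\zeta_j\zeta_l$ with $j\ne l$. Hence
$$\operatorname{Cov}(\chi\zeta)\succeq\operatorname{Var}(\bar\chi\zeta_1+c_1\zeta_1^2)\,I.$$
The right side exceeds $\sigma^2I$ once $\mathbb E\zeta_1^4$ is large enough. By (3), AS.2 then holds.

### 5.2 A Threshold, and Failure of K-BFGS

Take nine scalar inputs, eight equal to $1$ and one equal to $10$. Then $\mathbb E\xi=2$ and $\mathbb E\xi^2=12$. From (3) we get
$$\chi=\frac{2\lambda\xi+\lambda+8}{\lambda^2+13\lambda+8}>0,\qquad \eta_k=\theta\delta_k,\qquad\theta=\frac{19\lambda+8}{\lambda^2+13\lambda+8}.$$
If $\lambda>6$, then $0<\theta<1$, and $D_k$ concentrates at $1/(1-\theta)$ by (2). If $0<\lambda<6$, then $\theta>1$, so AS.2 holds and $H_k$ collapses.

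On these data, consider one layer with one output and the objective
$$f(W)=\mathbb E\sqrt{1+(Wb)^2},\qquad W\in\mathbb R^{1\times2}.$$
It is strictly convex, with minimizer $0$, a Lipschitz gradient and bounded stochastic gradients. It therefore satisfies the assumptions in Section 5 of Ren et al.

**Corollary 5.1.** Run K-BFGS or K-BFGS(L) on $f$, with or without gradient momentum, skipping zero secant pairs. Take $0<\lambda_A<6$, $\lambda_G>0$, and step sizes $\alpha_k=\alpha k^{-\tau}$ with $\alpha>0$ and $\tau\in(\frac12,1)$. There is $c>0$ such that, for every sufficiently large $m$ and every $\varepsilon>0$, a nonempty open set of starting weights satisfies
$$\Pr\big(\|\nabla f(W_k)\|\ge c\text{ for all }k\big)\ge1-\varepsilon .$$

*Proof.* The step is $W_{k+1}=W_k-\alpha_kH_G\widehat{\nabla f}_kH_k$, where the gradient estimate $\widehat{\nabla f}_k$ is bounded. The other factor $H_G$ is a scalar. Double damping produces pairs with $\tilde s\tilde y\ge\lambda_G\tilde s^2$, so $0<H_G=\tilde s/\tilde y\le1/\lambda_G$.

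In the original coordinates, take a unit vector $v$ orthogonal to the limiting direction in Theorem 4.2. Then
$$\sum_k|(W_{k+1}-W_k)v|\le C\sum_k\alpha_k|H_kv|=:Z<\infty\quad\text{almost surely}.$$
The variable $Z$ does not depend on the starting weights $W_1$. If $|W_1v|$ is large enough, then with probability at least $1-\varepsilon$ we have $|W_k|\ge1$ for all $k$. By convexity, $\|\nabla f(W)\|\ge\min_{|W'|=1}f(W')-f(0)>0$ whenever $|W|\ge1$. ∎

## 6. Conclusion

The long-run behavior of minibatched Hessian-action BFGS is governed by ratios of noise covariances, which do not change with the batch size. The recursion can settle at a wrong matrix or collapse to rank one. A noisier probe reduces the bias.

Our results fix the dimension and the input distribution, and they concern long runs. From $H_0=M^{-1}$, identity (4) below gives $\mathbb E[\operatorname{tr}B_k-\log\det B_k-d]\le Ck/m$, so the bias needs at least order $m$ updates to appear. We have not measured it in practical training. When $S_2-S_0$ is indefinite, Theorem 3.4 can supply only a lower bound on the spectrum.

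## A. Proof of Theorem 3.4 and Associated Lemmas

We drop the index $k$ and mark index $k+1$ by a subscript $+$. Let $\mathcal F_k$ be generated by the minibatches before the $k$th, so that $B_k$ is $\mathcal F_k$-measurable. We use the martingale strong law: averages of bounded martingale differences tend to zero almost surely.

By AS.1, $cI\preceq M_k\preceq CI$, $c\le|a|\le C$, and $\mathbb E\nu^j=O(m^{-j/2})$ for each fixed $j$. On every step,
$$Bu=(p^\top u)p,\qquad |z-u|\le C\nu,\qquad|\Pi p|\le C\nu|p|,\qquad\nu\le C\kappa,\qquad\nu\kappa^2\le CR.$$

### A.1 Proof of Lemma 3.1

We use the potential $\psi(B)=\operatorname{tr}B-\log\det B\ge d$ of Byrd & Nocedal (1989). The BFGS determinant formula is $\det B_+/\det B=r/(p^\top u)^2$. It gives
$$\psi(B_+)-\psi(B)=\omega-\rho^2,\qquad \omega:=|z|^2-1-\log r=\varphi(r)+\frac{|M_ku-ru|^2}{r}\le C\nu^2.\tag{4}$$
Summing yields $\langle\rho^2\rangle\le C\langle\nu^2\rangle\le C/m$, and the first claim follows. The second follows from
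$$R\le m^{-1/4}(\nu+\rho)^2+\mathbf 1\{\nu>m^{-1/4}\}$$
and $\Pr(\nu>m^{-1/4})\le m^{3/2}\,\mathbb E\nu^6=O(m^{-3/2})$. ∎

### A.2 Expansions on Good Steps

Call a step *good* if $\kappa\le\kappa_0$, for a sufficiently small constant $\kappa_0$, and *bad* otherwise. Bad steps have upper density $O(1/m)$ and satisfy $\nu\le CR$.

Put $w=\Pi u$, $X=D-\frac12I$ and $\Lambda=I+D$. The notation $\Lambda O(\epsilon)$ means $\Lambda$ times a vector or matrix of norm $O(\epsilon)$. It absorbs $O(\epsilon)$, $DO(\epsilon)$ and $XO(\epsilon)$.

On a good step, $|p|=1+O(\kappa)$ and $\vartheta=O(\kappa)$. Since $p$ is parallel to $a=e+O(\nu)$, each of $u,p,z$ equals $e+O(\kappa)$. From the definitions,
$$\Pi p=\delta+O(\nu\kappa),\qquad z=u+\eta+O(\nu)e+O(\nu\kappa),\qquad Bu=(1+O(\kappa))a.\tag{5}$$
The two blocks of the last equation are $u_eg+Dw=\delta+O(\nu\kappa)$ and $u_e\beta+g^\top w=1+O(\kappa)$. Since $u_e=1+O(\kappa^2)$, we obtain
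$$g=\Lambda O(\kappa),\qquad Dw=\delta-g+\Lambda O(\kappa^2),\qquad\beta=1+O(\kappa+\kappa^2\|\Lambda\|).\tag{6}$$
These estimates are uniform in $B$.

### A.3 Proof of Lemma 3.2

Define
$$N=\Pi(B-\tfrac12I)=[\,g\ \ X\,],\qquad Q=NN^\top=X^2+gg^\top.$$
A noiseless step leaves $Q$ unchanged, by (8) below. This cancellation is a form of the residual identity for the Riccati ADI iteration (Benner et al., 2018, Proposition 1). We use functions of $Q$ as perturbed test functions, in the manner of Kushner & Yin (2003). Constants in this proof may depend on $\gamma$.

Choose $h$ on $[0,1]$ with $h'(x)=-x^{-2}\gamma(x^{-1}-1)$. This derivative vanishes near $0$ and is Lipschitz. Put
$$\Omega=(I+Q)^{-1},\qquad\Psi=\operatorname{tr}h(\Omega),\qquad\Gamma=\gamma(X^2).$$
Then $\Psi$ and $\Gamma\Lambda$ are bounded. We claim that on every step
$$\Psi_+-\Psi=-2\ell^\top(\delta+\eta)+2\eta^\top\Gamma X\eta-2\delta^\top\Gamma X\delta+(\delta+\eta)^\top\Gamma(\delta+\eta)+O(R).\tag{7}$$
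Here $\ell=\Gamma g$ if $|\Gamma g|\le C_1$, and $\ell=0$ otherwise. By (6), we can choose $C_1$ so that $\ell=\Gamma g$ on all good steps.

**Bad steps.** We have $N_+=N+(\Pi z)z^\top-(\Pi p)p^\top$ and $Nu=(p^\top u)\Pi p-w/2$. Hence
$$N_+-N(I-2uu^\top)=(\Pi z)z^\top-wu^\top-(\Pi p)p^\top+2(p^\top u)(\Pi p)u^\top=O\big(\nu(1+|p|^2)\big).\tag{8}$$
As a function of $N$, $\Psi$ is invariant under right multiplication by orthogonal matrices. It is also Lipschitz, because $\|\Omega\|\le1$ and $\|\Omega N\|\le1$. On a bad step,
$$1+|p|^2\le C(1+\rho^2)\le C(\nu+\rho)^2.$$
Since $\Psi$ is bounded, it follows that $\Psi_+-\Psi=O(R)$. The explicit terms on the right of (7) are $O(\nu)=O(R)$, so (7) holds.

**Good steps.** By (5) and (6), $N=\Lambda O(1)$ and
$$\Pi z=w+\eta+O(\nu\kappa),\qquad Nz=\delta-\tfrac12w+X\eta+\Lambda O(\nu\kappa),\qquad Np=g+X\delta+\Lambda O(\kappa^2).$$
Also $|z|^2=1+O(\nu)$, while $|p|^2$ and $z^\top p$ equal $1+O(\kappa)$. Insert these in the exact identity
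$$\begin{aligned}Q_+-Q={}&2\operatorname{sym}\big[Nz(\Pi z)^\top-Np(\Pi p)^\top-(z^\top p)\,\Pi z(\Pi p)^\top\big]\\&+|z|^2\,\Pi z(\Pi z)^\top+|p|^2\,\Pi p(\Pi p)^\top.\end{aligned}$$
The terms in $ww^\top$ and in $\delta(w+\eta)^\top$ cancel. What remains is $Q_+-Q=Y+\operatorname{sym}(\Lambda O(\nu\kappa^2))$, where
$$Y=2\operatorname{sym}\big[D\eta w^\top+X(\eta\eta^\top-\delta\delta^\top)-g\delta^\top\big]+\eta\eta^\top+\delta\delta^\top=\operatorname{sym}(\Lambda O(\nu\kappa)).$$

Let $J=(I+X^2)^{-1/2}$. Since $J\Lambda$ is bounded,
$$J(I+Q)J=I+O(\kappa^2),\qquad J(Q_+-Q)J=O(\nu\kappa).$$
Inverting gives $\Omega=J^2+O(\kappa^2)$ and
$$\Omega_+-\Omega=-J^2YJ^2+O(\nu\kappa^2)=O(\nu\kappa).$$
A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Applying this to $h'$, and using $-J^2h'(J^2)J^2=\Gamma$, we get
$$\Psi_+-\Psi=\operatorname{tr}(\Gamma Y)+O(\nu\kappa^2).$$
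Finally, $\Gamma$ commutes with $D$, so (6) gives $w^\top\Gamma D\eta=(\delta-g)^\top\Gamma\eta+O(\nu\kappa^2)$. This proves (7).

**Averaging.** The coefficients $\ell$, $\Gamma$ and $\Gamma X$ are bounded and $\mathcal F_k$-measurable. The explicit terms on the right of (7) have conditional mean
$$\frac1m\operatorname{tr}\Big(\Gamma\big[2X(S_2-S_0)+S_0+2S_1+S_2\big]\Big)=\frac2m\sum_i\gamma\big((t_i-\tfrac12)^2\big)\,v_i^\top\Phi(t_i)v_i .$$
The left side of (7) has bounded partial sums. The martingale strong law and $\langle R\rangle\le Cm^{-5/4}$ complete the proof. ∎

### A.4 Proof of Lemma 3.3

We track $F=\|B-I\|_F$, as Griewank & Toint (1982) do in the deterministic setting. Put $V=\sqrt{L^2+F^2}$, so that $\|B\|,\|\Lambda\|\le3V$. The matrix $P=B-pp^\top$ satisfies $0\preceq P\preceq B$ and $Pu=0$. Expanding both norms around $P-I$ gives
$$F_+^2-F^2=2z^\top Pz-2p^\top Pp+(|z|^2-1)^2-(|p|^2-1)^2.\tag{9}$$
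Since $z^\top Pz\le(z-u)^\top B(z-u)$, the right side is always at most $C\nu^2V$.

On a good step, (6) gives $Be=O(1+\kappa V)$. With (5), this yields
$$z^\top Pz\le\eta^\top D\eta+O(\nu^2+\nu^2\kappa V).$$
Next put $p'=p-(p_e/u_e)u=\Pi p-(p_e/u_e)w$. This vector lies in $e^\perp$ and is $O(\kappa)$. Dropping a nonnegative multiple of $w^\top Dw$ and using (5) and (6), we get
$$\begin{aligned}p^\top Pp=p'^\top Dp'-(p^\top p')^2&\ge(\Pi p)^\top D\,\Pi p-2\frac{p_e}{u_e}(\Pi p)^\top Dw-C\kappa^2\\&\ge\delta^\top D\delta+2g^\top\delta-C(\kappa^2+\nu\kappa^2V).\end{aligned}$$
By concavity, $V_+-V\le(F_+^2-F^2)/(2V)$. Therefore (9) gives
$$V_+-V\le\frac{\eta^\top D\eta-\delta^\top D\delta-2g^\top\delta}{V}+C\Big(\frac{\kappa^2}{L}+R\Big).$$
This also holds on bad steps, where the left side is at most $C\nu^2$, the fraction is $O(\nu)$, and $\nu\le CR$.

Summing and applying the martingale strong law and Lemma 3.1, we find
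$$\big\langle\operatorname{tr}(D(S_0-S_2))/V\big\rangle\le C(L^{-1}+m^{-1/4}).$$
The averaged quantity is nonnegative. On a good step with $\|D\|\ge L$, (6) gives $V\le C\|D\|$, so the quantity is at least $c$. Bad steps have upper density $O(1/m)$, and the lemma follows. ∎

### A.5 Proof of Theorem 3.4

(i) We may assume $t\ge1$. Choose $t'\in(t,t_-)$. Then $\Phi$ is uniformly positive definite on $[0,t']$. In Lemma 3.2, take $\gamma\ge0$ equal to $1$ on $[0,(t-\frac12)^2]$ and to $0$ beyond $(t'-\frac12)^2$. Every summand is nonnegative, and each eigenvalue in $(0,t]$ contributes at least a positive constant. Steps with such an eigenvalue therefore have upper density at most $o(1)$.

(ii) Choose $t'\in(t_+,t)$. The hypotheses imply $S_2\prec S_0$, so $\Phi$ is uniformly negative definite on $[t',\infty)$. For $L>t$, take a compactly supported $\gamma\ge0$ that equals $1$ on $[(t-\frac12)^2,(L-\frac12)^2]$ and vanishes below $(t'-\frac12)^2$. Since $t'>1$, only eigenvalues of size at least $t'$ contribute. Lemmas 3.2 and 3.3 give
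$$\langle\mathbf 1\{\|D\|\ge t\}\rangle\le C_{t,L}\,m^{-1/4}+C/L.$$
Let $m\to\infty$ and then $L\to\infty$. The claim about $\beta$ and $g$ follows from (6) and Lemma 3.1. ∎

## B. Proof of Theorem 4.2 and the Associated Lemma

### B.1 Proof of Lemma 4.1

Under AS.2, $\Phi(t)\succ0$ for all $t\ge0$. By Theorem 3.4(i) and a diagonal argument, there are deterministic $L_m\to\infty$ such that $D_k\succeq L_mI$ on most steps.

Call $k\ge1$ *typical* if $D_k\succeq L_mI$ and $\kappa_{k-1},\kappa_k\le m^{-1/4}$. Let $\iota_k$ indicate that $k$ is not typical. Then $\langle\iota\rangle\le o(1)$. Cauchy–Schwarz, $\mathbb E\nu^4=O(m^{-2})$ and Lemma 3.1 give
$$\big\langle(\nu_{k-1}^2+\nu_k^2+\nu_k\kappa_k)\,\iota_k\big\rangle\le o(1/m).\tag{10}$$

We must show that the remaining steps, on which $p$ may be large, cannot undo the growth of $D$. Let $j_k$ be the decrease of $\beta-\log\det B$ at step $k$. Since $\operatorname{tr}B_K\le\operatorname{tr}B_0+CK$,
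$$\limsup_{K\to\infty}\frac1K\Big(\beta_K+\sum_{k<K}j_k\Big)\le0.\tag{11}$$
The determinant formula gives the exact expression
$$j=\varphi(p_e^2)+|\Pi z|^2-\log\cos^2\vartheta-\omega-\log(1+|\delta|^2/a_e^2).\tag{12}$$
The assumption $\chi\ge\chi_0$ implies $a_e\ge c$. Hence $|\Pi p|^2=p_e^2|\delta|^2/a_e^2\le C\nu^2+C\varphi(p_e^2)$. It follows that on every step
$$j\ge c(|\Pi p|^2+|\Pi z|^2)-C\nu^2.\tag{13}$$

Now let $k$ be typical, and put $\hat\kappa=\kappa_{k-1}+\kappa_k$ and $\zeta_k=e^\top M_ke-1$. The secant equation $B_ku_{k-1}=M_{k-1}u_{k-1}$ gives
$$(p_k^\top u_k)(p_k^\top u_{k-1})=u_k^\top M_{k-1}u_{k-1}.$$
Therefore $p_e^2=1+\zeta_{k-1}+O(\hat\kappa^2)$. Up to $O(\hat\kappa^3)$, the five terms of (12) are
$$\tfrac12\zeta_{k-1}^2,\qquad|w+\eta|^2,\qquad|w-\delta|^2,\qquad-\tfrac12\zeta_k^2-|\eta|^2,\qquad-|\delta|^2.$$
Thus, on typical steps,
$$j=2|w|^2+2w^\top(\eta-\delta)+\tfrac12(\zeta_{k-1}^2-\zeta_k^2)+O(\hat\kappa^3).\tag{14}$$

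Each of the last three terms contributes $o(1/m)$ to the long-run average. For the last term, use $\hat\kappa\le2m^{-1/4}$ and Lemma 3.1. The $\zeta$ terms telescope, up to an error bounded by (10).

For the cross term, put $x=-D^{-1}g$. Let $x^\circ=x$ if $D\succeq L_mI$ and $|x|\le1$, and let $x^\circ=0$ otherwise. This vector is $\mathcal F_k$-measurable. On good steps with $D\succeq L_mI$, (5) gives $w=u_ex+O(\nu/L_m)$. Hence $|x^\circ|\le C\kappa$ on all steps, and for large $m$,
$$w=x^\circ+O(\kappa^3+\nu/L_m)\quad\text{on typical steps}.$$
The martingale differences $(x^\circ)^\top(\eta-\delta)$ average to zero. Their contribution from the non-typical steps is bounded by (10). This proves the claim for the cross term.

Combining (10), (11), (13) and (14), we obtain
$$\limsup_{K\to\infty}\frac1K\Big(\beta_K+\sum_{k<K}\big[(1-\iota_k)|w_k|^2+\iota_k(|\Pi p_k|^2+|\Pi z_k|^2)\big]\Big)\le o(1/m).\tag{15}$$
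Now $D_+-D=\Pi z(\Pi z)^\top-\Pi p(\Pi p)^\top$. By (5), (10), (15) and Cauchy–Schwarz,
$$\big\langle\|D_+-D-(\eta\eta^\top-\delta\delta^\top)\|\big\rangle\le o(1/m).$$
The strong law gives the claim for $D_K$. The claim for $\beta_K$ is part of (15), and the claim for $g_K$ follows from $|g_K|^2\le\beta_K\|D_K\|$. ∎

### B.2 Proof of Theorem 4.2

Fix a large $m$. In this proof, constants in $O(\cdot)$ may depend on $m$, $H_0$ and the path, while $c$ and $C$ may not. By Lemma 4.1, there is a deterministic $\epsilon_m=o(1)$ such that, for all large $k$,
$$D_k\succeq(ck/m)I,\qquad\beta_k\|D_k^{-1}\|\le\epsilon_m.$$
Put $x=-D^{-1}g$, $\bar s=e+x$ and $\sigma=\beta-x^\top Dx\in(0,\beta]$. Then $|x|^2\le\epsilon_m$, $B\bar s=\sigma e$, and
$$H=\bar s\bar s^\top/\sigma+\operatorname{diag}(0,D^{-1}).\tag{16}$$
Since $a$ is bounded and $a_e\ge c$, there is a constant $r_0>0$ such that $a^\top(e+x')\ge c$ whenever $|x'|\le r_0$. We take $m$ large enough that $\epsilon_m\le r_0^2$.

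**The recursion for $x$.** By (16), $s=Ha$ is parallel to the bounded vector
$$\hat s=\bar s+\frac{\sigma D^{-1}\delta}{a^\top\bar s}.$$
The secant equation $B_+\hat s=M_k\hat s$ gives
$$\bar s_+=\hat s-D_+^{-1}\Pi M_k\hat s,\qquad\sigma_+=\bar s_+^\top M_k\hat s=\hat s^\top M_k\hat s+O(1/k).$$
So $\sigma_k$ is eventually bounded away from $0$ and $\infty$. Consequently $\hat s=\bar s+O(1/k)$ and $x_+=x+O(1/k)$. Also $|p|^2\le\sigma|a|^2/(a^\top\bar s)^2$ is bounded, so $D_+D^{-1}=I+O(1/k)$. Together these give
$$x_{k+1}=x_k-D_{k+1}^{-1}\big(\mu_k(x_k)+O(1/k)\big),\tag{17}$$
where
$$\mu_k(x)=\Pi M_k(e+x)-\frac{(e+x)^\top M_{k-1}(e+x)}{a_k^\top(e+x)}\,\delta_k .$$
For fixed $x$ with $|x|\le r_0$, independence of the minibatches gives
$$\mu(x):=\mathbb E\mu_k(x)=x-(1+|x|^2)\,\mathbb E\frac{\delta_k}{a_k^\top(e+x)}.$$
On this ball, the second term and its derivative have norm at most $Cm^{-1/2}$. By the contraction principle, $\mu$ has a unique zero $x_*$ in the ball, and
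$$(x-x_*)^\top\mu(x)\ge\tfrac12|x-x_*|^2.$$

**The rate.** Put $v_k=x_k-x_*$ and $V_k=v_k^\top D_kv_k$. We have $D_+\preceq D+\Pi z(\Pi z)^\top$ and $|\Pi z|^2\le C(\epsilon_m+\nu^2)+O(1/k)$. We apply (17), and then replace $x_k$ by $x_{k-1}$ at a cost of $O(1/k)$. For all large $k$, this gives $V_{k+1}-V_k\le Z_k+O(1/k)$, where
$$Z_k=\mathbf 1\{|x_{k-1}|\le r_0\}\big[C(\epsilon_m+\nu_k^2)|v_{k-1}|^2-2v_{k-1}^\top\mu_k(x_{k-1})\big].$$
The variable $Z_k$ is bounded and $\mathcal F_{k+1}$-measurable. When $|x_{k-1}|\le r_0$ and $m$ is large,
$$\mathbb E[Z_k\mid\mathcal F_{k-1}]\le-\tfrac12|v_{k-1}|^2,\qquad|Z_k|\le C|v_{k-1}|.$$
Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, it follows that $\mathbb E[\exp(tZ_k)\mid\mathcal F_{k-1}]\le1$ for a small constant $t>0$.

Thus $\exp(t\sum Z_k)$ is a nonnegative supermartingale when the sum runs over even $k$, and likewise over odd $k$. Both sequences of partial sums are therefore almost surely bounded above. Hence $V_k=O(\log k)$, and so $|x_k-x_*|=O(\sqrt{\log k/k})$. Substituting in (16) proves the theorem with $s_*=e+x_*$. ∎
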